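# How many independent-sample fits does a correlated fit cost? A k-step Kantorovich bound for mixed-effects training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mixed-effects models with a machine-learned mean are often trained by refitting the learner with losses that treat the samples as independent. We ask how close $k$ such fits can come to generalized least squares (GLS). We consider $m$ independent profiles with a common, known covariance, and a learner that is seen only through its fitted values. Let $\kappa$ be the condition number of the covariance after optimal diagonal scaling, and let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For every closed convex model class, an exponentially weighted average of $k$ weighted least squares fits brings the GLS criterion within the factor

$$K_k=\left(\frac{1+\rho^{2k}}{1-\rho^{2k}}\right)^2$$

of its minimum. In linear models, $K_k$ also bounds the variance relative to GLS. The case $k=1$ is the Kantorovich inequality. For every nondiagonal covariance, we prove that $K_k$ is the exact worst-case limit in two settings: deterministic schemes with adaptive weights when $m\ge 4k+5$, and randomized schemes with arbitrary convex per-sample losses as $m\to\infty$. Over arbitrary closed classes, with the output required to lie in the class, one fit gives the factor $\kappa$, and for large $m$ exponentially many fits cannot guarantee a smaller constant. With a random intercept, first-order autoregressive errors and sufficiently many profiles of length $n$, a constant factor over convex classes takes order $\sqrt n$ fits.

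**KEYWORDS:** Mixed-effects model; generalized least squares; Kantorovich inequality; hard EM; oracle complexity

## 1. Introduction

Monitoring a metal additive manufacturing process requires an accurate model of its in-control signals. Xu *et al.* (2023) described the melt pool signal of each printing layer by a deep mixed-effects model (DMEM), with a neural network mean, a random intercept and first-order autoregressive, or AR(1), errors. The likelihood couples all the measurements in a layer, whereas standard training routines minimize a sum of per-sample losses. Their hard expectation-maximization (EM) algorithm removes the coupling by imputing the intercept and freezing the lagged residual, and then retrains the network repeatedly. Similar loops are used with trees and forests (Sela and Simonoff, 2012; Hajjem *et al.*, 2014). The alternative is to build the covariance into the training routine (Simchoni and Rosset, 2023; Zhan and Datta, 2025). This raises a question. If the losses must remain independent among samples, how much of the correlated fit can $k$ retrainings recover?

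For a single weighted fit of a linear model, the answer is classical. The worst-case variance relative to Generalized Least Squares (GLS) is the Kantorovich constant (Watson, 1955), and Bloomfield and Watson (1975) and Knott (1975) gave multivariate versions. For repeated fits, several upper bounds are available. For example, Kiers (1997) reduced weighted least squares to a sequence of ordinary fits by majorization. Giselsson and Boyd (2017) proved the linear rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for Peaceman–Rachford splitting at condition number $\kappa$, and chose a diagonal metric to optimize it. Exact lower bounds are known for matrix–vector products (Nemirovsky, 1992), gradients (Drori and Taylor, 2022), fixed-point maps (Park and Ryu, 2022) and orthogonal projections onto two subspaces (Han *et al.*, 2026). Woodworth and Srebro (2016) obtained lower bounds for proximal oracles.

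These results leave our question open for three reasons. First, the covariance here is fixed and known, so a hard example cannot be built by hiding the quadratic form. Second, the cited lower bounds use one geometry throughout, whereas a refitting scheme may change all its weights after every fit. Third, a per-sample loss need not be quadratic, and it may depend on all earlier fitted values.

In this article we determine the exact worst-case factor $K_k$ over convex model classes, for every covariance and every $k$. It is attained by a simple average of fits with fixed weights. Given enough profiles, it cannot be improved by adaptive weights, nonquadratic convex losses or randomization. The geometric rate implicit in $K_k$ is the known one. To our knowledge, the exact constant and the matching lower bounds are new. We also determine the worst-case factor for nonconvex classes, and the benefit of quadratic losses that couple neighboring samples in the DMEM.

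Section 2 formulates the problem and gives the algorithm. Section 3 presents the lower bounds, and Section 4 applies the results to the DMEM. Section 5 concludes. The proofs are in the appendices.

## 2. Refitting with per-sample losses

This section defines refitting schemes and then constructs one that attains $K_k$.

### 2.1. Model formulation

Consider $m$ independent profiles, each of length $n$, stacked in a vector $y\in\mathbb R^N$ with $N=mn$. Each profile has the same known covariance $\Sigma$, which is positive definite and not diagonal. The DMEM is the special case

$$y_{ij}=g(\mathbf x_{ij})+\xi_i+\gamma_{ij},\qquad \Sigma=\sigma_\xi^2\mathbf 1\mathbf 1'+\sigma_\gamma^2R,\qquad R_{js}=\omega^{|j-s|}. \tag{1}$$

Write $V=I_m\otimes\Sigma$, $Q=V^{-1}$, $\langle u,v\rangle=u'Qv$ and $\|u\|^2=\langle u,u\rangle$. The Euclidean norm is denoted by $|u|$.

A *model class* is a nonempty closed set $C\subset\mathbb R^N$ of possible fitted vectors. Linear models, kernel norm balls and closed convex hulls of networks give convex classes. The GLS criterion and its minimum are

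$$D(f)=\|y-f\|^2,\qquad D_C=\min_{f\in C}D(f).$$

Minimizing $D$ maximizes the Gaussian likelihood over the mean.

A *fit* receives functions $\ell_{ij}:\mathbb R\to\mathbb R$ and returns a minimizer of $\sum_{i,j}\ell_{ij}(f_{ij})$ over $C$. Ties are broken by Euclidean distance to $y$, and then lexicographically. A Weighted Least Squares (WLS) fit has $\ell_{ij}(t)=w_{ij}(t-z_{ij})^2$, with arbitrary weights $w_{ij}>0$ and pseudo-responses $z_{ij}$. Minimizers exist in all the settings below.

A *scheme* knows $y$ and $\Sigma$, and learns about $C$ only from the vectors returned by its fits. It may choose each loss, and its final output $\hat f$, by any measurable rule. We say that it *attains the factor $K$* on $C$ if

$$\hat f\in C\quad\text{and}\quad D(\hat f)\le K D_C. \tag{2}$$

Freezing the lagged residual gives one such scheme, but it need not approach GLS. For residuals $\gamma_j$ with $\gamma_0=0$, its loss is $\sum_j(c_j\gamma_j^2+2b\gamma_j\gamma_{j-1}^{\rm old})$, where $c_j$ and $b$ are the diagonal and adjacent entries of $R^{-1}$. Take one profile without a random effect, with

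$$C=\{(\beta,0,\dots,0)':\beta\in\mathbb R\},\qquad y=(0,1,\omega,\dots,\omega^{n-2})'.$$

The current $\beta$ enters the loss only through $c_1\beta^2$, so every iteration returns $\beta=0$. However, $D$ is proportional to $\beta^2+2\omega\beta+1$. The ratio $D(\hat f)/D_C$ therefore stays at $1/(1-\omega^2)$.

### 2.2. Model optimization via averaged refitting

Define

$$\kappa=\min_{W_0\succ0\ \text{diagonal}}\frac{\lambda_{\max}(\Sigma W_0)}{\lambda_{\min}(\Sigma W_0)},\qquad \rho=e^{-\eta}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{3}$$

The minimum is attained by compactness, and $\kappa>1$ because $\Sigma$ is not diagonal. Put

$$K_k=\left(\frac{1+\rho^{2k}}{1-\rho^{2k}}\right)^2=\coth^2(k\eta). \tag{4}$$

Then $K_1=(\kappa+1)^2/(4\kappa)$ is the Kantorovich constant. Since $\eta\ge2/\sqrt\kappa$ and $\coth^2x\le1+x^{-2}$, we also have $K_k\le1+\kappa/(4k^2)$.

Scale a minimizer $W_0$ in (3) so that the eigenvalues of $\Sigma W_0$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and let $W=I_m\otimes W_0$.

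---

**Algorithm 1:** Averaged refitting

Initialize $c_0=y$. For $l=1,\dots,k$:

1. Set $z_l=c_{l-1}+W^{-1}Q(y-c_{l-1})$.
2. Let $v_l$ be the WLS fit to $z_l$ with weights $W$.
3. Set $c_l=c_{l-1}+\tfrac12(1-\rho^2)(I+VW)(v_l-c_{l-1})$.

Output $\hat f_k=\sum_{l=1}^k\pi_lv_l$, where $\pi_l=(1-\rho^2)\rho^{2(k-l)}/(1-\rho^{2k})$.

---

The update is a fixed-step projection–contraction step of the kind studied by He (1994) and Solodov and Tseng (1996). The weights $\pi_l$ sum to one, so the same average of the fitted models gives predictions at new inputs.

Theorem 1 also allows inexact training. For any returned vector $v_l\in C$, define its optimality gap by

$$\epsilon_l=\sup_{f\in C}\,(z_l-v_l)'W(f-v_l).$$

This gap is zero for an exact fit over a convex class.

**Theorem 1.** *For any class $C$, any returned vectors $v_1,\dots,v_k\in C$, and any $f$ in the convex hull of $C$,*

$$D(\hat f_k)\le K_kD(f)+\frac{4}{1-\rho^{2k}}\sum_{l=1}^k\pi_l\epsilon_l.$$

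*In particular, with exact fits Algorithm 1 attains the factor $K_k$ on every closed convex class.*

In linear models, the factor in (2) measures statistical efficiency.

**Corollary 1.** *Suppose that $Ey=X\beta$ and $\operatorname{Cov}(y)=V$, where $X$ has full column rank and $C$ is its column space. With exact fits, the estimator defined by $\hat f_k=X\hat\beta_k$ is linear and unbiased, and*

$$\operatorname{Cov}(\hat\beta_k)\preceq K_k\operatorname{Cov}(\hat\beta_{\rm GLS}).$$

Appendix A proves both statements.

## 3. Lower bounds for adaptive refitting

We first allow a scheme to change its weights, then to use arbitrary convex losses, and finally drop convexity.

### 3.1. Adaptive weights

**Theorem 2.** *Let $m\ge4k+5$, $y\ne0$ and $1\le K<K_k$. Every deterministic scheme that uses $k$ WLS fits fails to attain the factor $K$ on some linear subspace $C$ of dimension at most $k+1$.*

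The proof, in Appendix B, uses a resisting oracle in the sense of Nemirovsky and Yudin (1983). It maintains an upper value $\alpha$ and a lower value $\beta$ for $D_C$. Whatever weights are submitted, the answer can be chosen so that $\operatorname{artanh}\sqrt{\beta/\alpha}$ advances by essentially no more than $\eta$. A related step-by-step argument, with the preconditioner chosen by the adversary, appears in Knyazev and Lashuk (2007).

**Corollary 2.** *Let $m\ge4k+5$ and $1\le K<K_k$. Suppose that a deterministic scheme with $k$ WLS fits gives a linear unbiased estimator in every linear model. Then, for some design with at most $k+1$ columns, some linear function of its estimated coefficients has more than $K$ times the GLS variance.*

The dimension $k+1$ in Theorem 2 cannot be reduced. Given the GLS fit $f$ within the span of the earlier answers, request an ordinary least squares fit to $Q(y-f)$. Either $f$ is already optimal, or the answer enlarges the span. Thus $k$ fits solve every model with $k$ regressors exactly.

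The number of profiles must also grow linearly with $k$ in general. If $\omega=0$ in (1), the GLS fit of a linear model lies in the span of the ordinary fits to $y$ and to the $m$ profile indicators. Hence $m+1$ fits suffice in that case.

### 3.2. Arbitrary convex losses

The expected value of a per-sample loss depends only on one-dimensional marginals. The following lemma shows that the marginals can conceal a factor $\kappa$. It is a probabilistic form of the classical optimality condition for diagonal scaling (Forsythe and Straus, 1955; Shapiro, 1982).

**Lemma 1.** *There are centered, possibly degenerate Gaussian vectors $G_0,G_1\in\mathbb R^n$ with the same one-dimensional marginals such that*

$$E\,G_1'\Sigma G_1=\kappa\,E\,G_0'\Sigma G_0>0.$$

*The same assertion holds with $\Sigma^{-1}$ in place of $\Sigma$.*

**Theorem 3.** *Fix $\Sigma$, $k$ and $1\le K<K_k$. There is a sequence $p_m\to0$ with the following property. For every $m$ and $y$ there is a random polytope $C$ on which every randomized scheme, using $k$ fits with arbitrary convex per-sample losses, attains the factor $K$ with probability at most $p_m$.*

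Appendices C and D contain the proofs. The polytope is defined by a chain of constraints that are revealed one at a time, as in other randomized oracle bounds (Woodworth and Srebro, 2016). Here consecutive constraint vectors are correlated as vectors but independent within each coordinate. This prevents every convex per-sample loss from reaching further along the chain.

### 3.3. Nonconvex model classes

**Theorem 4.**

1. *On every closed class, one WLS fit to $y$ with weights $W$ attains the factor $\kappa$.*
2. *Fix $\Sigma$ and $1\le K<\kappa$. There is $c>0$ such that, for all large $m$ and every $y$, there is a random finite class with the following property. Every randomized scheme that uses at most $e^{cm}$ fits, with arbitrary per-sample losses, attains the factor $K$ with probability at most $e^{-cm}$.*

Appendix E gives the proof. A guarantee that refitting improves on the factor $\kappa$ at subexponential cost must therefore use some structure of the class, or permit outputs outside it.

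## 4. Case study: the deep mixed-effects model

We now take $\Sigma$ from (1), with fixed parameters and $0\le\omega<1$. Write

$$\tau=\sigma_\xi^2/\sigma_\gamma^2,\qquad \nu=(1+\omega)/(1-\omega).$$

It is natural to try retaining the products of nearby residuals in the loss. We therefore also consider *fits of bandwidth $d$*. These minimize $\sum_i(f_i-z_i)'W_i(f_i-z_i)$, where each $W_i$ is positive definite and vanishes more than $d$ places from its diagonal. Let $\kappa_d$ be the minimum in (3) over such matrices.

**Theorem 5.**

1. *We have $\kappa\le\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\nu(n\tau+\nu)$, and $\kappa=\nu(n\tau+\nu)(1+O(1/n))$ as $n\to\infty$.*
2. *Let $\tau=0$ and $\omega>0$, and fix $k$ and any $m\ge1$. As $n\to\infty$, the best factor that a deterministic scheme with $k$ WLS fits can guarantee over all linear classes, or over all closed convex classes, tends to*
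$$\left(\frac{1+\omega^{2k}}{1-\omega^{2k}}\right)^2.$$
3. *Let $\tau>0$ and $1\le d\le n-2$. Theorems 1 and 2 hold for fits of bandwidth $d$, with $\kappa_d$ in place of $\kappa$. Up to constants depending only on $\tau$ and $\omega$,*
$$\kappa_d\asymp\min\{n,(n/d)^2\}.$$

Appendix F contains the proof. Part 2 says that, for a long AR(1) series, $k$ optimally designed fits have the same worst-case factor as one fit at autocorrelation $\omega^k$.

The random intercept is much more costly. By (4) and part 1, the factor 2 is reached after about $0.44\sqrt{n\tau\nu}$ fits, and this number is necessary when there are enough profiles. By part 3, deterministic schemes with fits of bandwidth $d$ need order $\min\{\sqrt n,n/d\}$ fits under the same proviso. Bandwidths up to $\sqrt n$ thus save only a constant factor.

Table 1 evaluates the formulas. Its last row uses the simulation settings of Xu *et al.* (2023), whose $m=100$ profiles satisfy the condition of Theorem 2 for all $k\le23$. The entries are worst cases over model classes and do not describe the random designs used in that simulation.

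**Table 1.** The optimal factor after $k$ fits, rounded.

| Error model | $k=1$ | $k=2$ | $k=5$ | $k=10$ | $k=20$ |
|---|---|---|---|---|---|
| Long AR(1), $\omega=0.5$ | 2.78 | 1.28 | 1.004 | 1.000 | 1.000 |
| Long AR(1), $\omega=0.9$ | 90.8 | 23.2 | 4.29 | 1.63 | 1.06 |
| DMEM, $n=10^5$, $\tau=4$, $\omega=0.5$ | $3.0\times10^5$ | $7.5\times10^4$ | $1.2\times10^4$ | $3.0\times10^3$ | $7.5\times10^2$ |

Hard EM can be considerably slower than Algorithm 1, even when there is no lag to freeze.

**Proposition 1.** *Let $\omega=0$ and $\tau>0$. Run hard EM with the variances fixed at their true values, starting from zero intercepts. For every $k$ there is a model with one regressor in which the estimator after $k$ fits has at least $(1+n\tau)/(2ek)$ times the GLS variance.*

This is also proved in Appendix F. Algorithm 1 has variance ratio at most $1+(1+n\tau)/(4k^2)$ in the same setting. It therefore needs order $\sqrt n$ fits where hard EM can need order $n$.

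## 5. Conclusion and discussion

We have determined how much of a correlated fit can be recovered by $k$ independent-sample fits. Over convex classes, with enough profiles, the worst-case factor is exactly $\coth^2(k\eta)$. It depends on the covariance only through its optimally scaled condition number. The lower bounds concern learners accessed through fitted values. They do not apply to routines that train directly on the full likelihood, and they do not assert that a particular network architecture is a worst case.

Three questions remain open. First, we have treated the covariance as known, so the analysis covers the mean update within a joint estimation procedure. Second, our bounds on the GLS criterion cover nonlinear schemes, but the variance bound in Corollary 2 covers only linear unbiased ones. Third, Theorem 3 uses polytopes and convex losses. We do not know whether it extends to linear classes or to nonconvex losses.

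## Appendix A. Proofs of Theorem 1 and Corollary 1

Translate so that $y=0$, and hence $c_0=0$. The operator $H=VW$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$. Therefore $\|(I-H)u\|\le\rho\|(I+H)u\|$ for every $u$. Put

$$u_l=v_l-c_{l-1},\qquad q_l=c_{l-1}+Hu_l,\qquad d_l=(v_l+q_l)/2.$$

Since $Qq_l=W(v_l-z_l)$, every $f$ in the convex hull of $C$ satisfies

$$\langle q_l,v_l\rangle\le\langle q_l,f\rangle+\epsilon_l. \tag{A1}$$

Also $v_l-q_l=(I-H)u_l$ and $2(d_l-c_{l-1})=(I+H)u_l$. Thus

$$\langle q_l,v_l\rangle=\|d_l\|^2-\tfrac14\|v_l-q_l\|^2\ge\|d_l\|^2-\rho^2\|d_l-c_{l-1}\|^2.$$

Step 3 of the algorithm reads $c_l=\rho^2c_{l-1}+(1-\rho^2)d_l$, so

$$\begin{aligned}\|c_l\|^2&=\rho^2\|c_{l-1}\|^2+(1-\rho^2)\big(\|d_l\|^2-\rho^2\|d_l-c_{l-1}\|^2\big)\\&\le\rho^2\|c_{l-1}\|^2+(1-\rho^2)\langle q_l,v_l\rangle.\end{aligned}$$

Let $\bar q=\sum_l\pi_lq_l$, $s=\sum_l\pi_l\langle q_l,v_l\rangle$ and $\bar\epsilon=\sum_l\pi_l\epsilon_l$. Iterating the two recursions gives

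$$c_k=\tfrac12(1-\rho^{2k})(\hat f_k+\bar q),\qquad \|c_k\|^2\le(1-\rho^{2k})s.$$

Write $\chi=\sqrt{K_k}$, so that $1+\chi=2/(1-\rho^{2k})$. Applying the average of (A1) to both $\hat f_k$ and $f$ yields

$$\|\hat f_k+\bar q\|^2\le2(1+\chi)s\le2\langle\bar q,\hat f_k\rangle+2\chi\langle\bar q,f\rangle+2(1+\chi)\bar\epsilon.$$

Hence

$$\|\hat f_k\|^2\le\chi^2\|f\|^2-\|\bar q-\chi f\|^2+2(1+\chi)\bar\epsilon,$$

which proves Theorem 1.

Now let $C$ be a subspace and $P$ its orthogonal projector for $\langle\cdot,\cdot\rangle$. Suppose that $\hat f=My$, where $M$ is linear with range in $C$. If (2) holds for all $y$, taking $y\in C$ gives $MP=P$, which is unbiasedness.

Whenever $MP=P$, the operator $T=M-P$ vanishes on $C$ and has range in $C$. Consequently, for $a\in C$,

$$D(My)=\|y-Py\|^2+\|T(y-Py)\|^2,\qquad \operatorname{Var}\langle a,My\rangle=\|a\|^2+\|T^*a\|^2,$$

while $\operatorname{Var}\langle a,Py\rangle=\|a\|^2$. The adjoint $T^*$ vanishes on $C^\perp$ and has the same operator norm as $T$. For a nonzero proper subspace, we obtain

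$$\sup_{y\notin C}\frac{D(My)}{D_C}=\max_{0\ne a\in C}\frac{\operatorname{Var}\langle a,My\rangle}{\operatorname{Var}\langle a,Py\rangle}. \tag{A2}$$

For $C=\{0\}$ or $\mathbb R^N$, we have $M=P$. Algorithm 1 is linear in $y$ on every subspace, so Corollary 1 follows. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 2

Orthogonality refers to $\langle\cdot,\cdot\rangle$ throughout this appendix.

**Step 1: every weighting is poorly conditioned in many directions.** Let $W$ be any submitted weight matrix. Let $\mu_i$ be the minimum of $u'Wu/\|u\|^2$ over nonzero vectors supported on profile $i$. By (3), the corresponding maximum is at least $\kappa\mu_i$.

Rescale $W$, which does not change the fit, so that the $(2k+3)$th smallest $\mu_i$ equals $\kappa^{-1/2}$. Since $m\ge4k+5$, at least $2k+3$ profiles have $\mu_i\le\kappa^{-1/2}$, and at least $2k+3$ have $\mu_i\ge\kappa^{-1/2}$. Choose a minimizer in each profile of the first group and a maximizer in each profile of the second. They span subspaces $S_-$ and $S_+$ such that

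$$\dim S_\pm\ge2k+3,\qquad u'Wu\le\kappa^{-1/2}\|u\|^2\ \text{on }S_-,\qquad u'Wu\ge\kappa^{1/2}\|u\|^2\ \text{on }S_+. \tag{B1}$$

The remaining steps use only (B1) and $W\succ0$.

**Step 2: reduction of a request.** After $l$ answers, we maintain subspaces $A\subset B$ with $\dim A\le l$ and $\operatorname{codim}B\le l$. Every subspace $C$ between them will produce all the answers given so far. Initially $A=\{0\}$ and $B=\mathbb R^N$.

Put $\alpha=D_A$, $\beta=D_B$ and $E=B\cap A^\perp$. Let $e$ be the projection of $y$ onto $E$, so that $\|e\|^2=\alpha-\beta$.

Suppose that $l<k$ and that the next request is $(W,z)$. For $x\in E$,

$$\min_{a\in A}(x+a-z)'W(x+a-z)=\langle x,Hx\rangle-2\langle h,x\rangle+\text{constant}. \tag{B2}$$

Here $h\in E$, and $H$ is the positive definite self-adjoint operator on $E$ given by $\langle x,Hx\rangle=\min_{a\in A}(x+a)'W(x+a)$.

The space $S_-\cap E$ has dimension at least $2k+3-2l\ge5$. On it, $\langle x,Hx\rangle\le\kappa^{-1/2}\|x\|^2$.

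The vectors $w\in S_+\cap B$ with $w'Wa=0$ for all $a\in A$ also form a space of dimension at least 5. The projection $x$ of such a vector onto $E$ satisfies

$$\langle x,Hx\rangle=w'Ww\ge\kappa^{1/2}\|w\|^2\ge\kappa^{1/2}\|x\|^2.$$

In particular, this projection is injective. By the min–max principle, the spectral subspaces $E_-$ and $E_+$ of $H$, for eigenvalues at most $\kappa^{-1/2}$ and at least $\kappa^{1/2}$ respectively, both have dimension at least 5.

**Step 3: the answer.** Fix $t\in(0,1)$, and put

$$M=\tfrac12(\kappa^{1/2}+\kappa^{-1/2})=\coth\eta,\qquad x_0=(H+tI)^{-1}h.$$

Choose $u_\pm\in E_\pm$ orthogonal to the four vectors $x_0,Hx_0,e,He$, and normalized by $\langle u_\pm,Hu_\pm\rangle=1$. Then $\|u_+\|^2\le M\le\|u_-\|^2$. Some combination $u=u_+\cos\phi+u_-\sin\phi$ therefore satisfies

$$\langle u,Hu\rangle=1,\qquad \|u\|^2=M,\qquad \|Hu\|^2\ge M.$$

The last inequality holds because $1+\lambda^2\ge2M\lambda$ for every eigenvalue $\lambda$ outside $(\kappa^{-1/2},\kappa^{1/2})$.

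Define

$$x=x_0+\sqrt t\,\|x_0\|u,\qquad s=h-Hx=tx_0-\sqrt t\,\|x_0\|Hu.$$

Then $\langle x,s\rangle=0$. Set $\tilde A=A+\mathbb Rx$ and $\tilde B=B\cap s^\perp$, so that $\tilde A\subset\tilde B$.

For every subspace $C$ between $\tilde A$ and $\tilde B$, the vector $x$ minimizes (B2) over $C\cap E$, because the gradient $-2s$ is orthogonal to that space. We answer with $x+a$, where $a$ is the minimizer in (B2). This is the correct fit for every such $C$.

**Step 4: progress per fit.** We have

$$\|x\|^2=(1+tM)\|x_0\|^2,\qquad \|s\|^2\ge t(t+M)\|x_0\|^2,$$

together with $\langle e,x\rangle=\langle e,x_0\rangle$ and $\langle e,s\rangle=t\langle e,x_0\rangle$. If $h\ne0$, the value $\alpha$ decreases by $\langle e,x\rangle^2/\|x\|^2$, and $\beta$ increases by $\langle e,s\rangle^2/\|s\|^2$. The Cauchy–Schwarz inequality gives

$$\tilde\alpha\ge\frac{tM\alpha+\beta}{1+tM},\qquad \tilde\beta\le\frac{t\alpha+M\beta}{t+M}.$$

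If $h=0$, the subspaces do not change and these bounds still hold.

Suppose that $\alpha>0$ and $\beta\le t^2\alpha$. Since $M>1$, the quotient $(t\alpha+M\beta)/(tM\alpha+\beta)$ increases with $\beta/\alpha$. Hence $\tilde\alpha>0$ and

$$\frac{\tilde\beta}{\tilde\alpha}\le\left(\frac{1+tM}{t+M}\right)^2=\tanh^2(\operatorname{artanh}t+\eta).$$

Initially $\alpha=\|y\|^2>0$ and $\beta=0$. Choose $\epsilon>0$ with $K\tanh^2(k\eta+\epsilon)<1$, and use $t=\tanh(l\eta+\epsilon)$ after $l$ answers. By induction, $\alpha>K\beta$ after $k$ answers.

If the output $\hat f$ is outside the final $A$, take $C=A$. Otherwise take $C=A+\mathbb Re$, with the final $e$. In that case $D_C=\beta$ and $D(\hat f)\ge\alpha>KD_C$. Either way, (2) fails and $\dim C\le k+1$. This proves Theorem 2, and Corollary 2 follows from (A2). ∎

## Appendix C. Proof of Lemma 1

After a diagonal change of coordinates, we may assume that $W_0=I$ is optimal in (3). Let $\mathcal D_1$ be the set of diagonals of trace-one covariance matrices with range in the top eigenspace of $\Sigma$. Define $\mathcal D_0$ in the same way for the bottom eigenspace. Both sets are compact and convex.

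Suppose that they are disjoint. Strict separation then gives a diagonal matrix $\Delta$ such that

$$\max_{x\ \rm top}x'\Delta x<\min_{x\ \rm bottom}x'\Delta x,$$

where $x$ ranges over Euclidean unit vectors in the indicated eigenspaces. By first-order eigenvalue perturbation, the two sides are the right derivatives at $t=0$ of the logarithms of the largest and smallest eigenvalues of $\Sigma^{1/2}(I+t\Delta)\Sigma^{1/2}$. Thus $I+t\Delta$ improves on $I$ for small $t>0$, a contradiction.

A common point of $\mathcal D_0$ and $\mathcal D_1$ supplies the required covariance matrices. Finally, $\Sigma^{-1}$ has the same value of $\kappa$, as one sees by inverting $W_0$. ∎

## Appendix D. Proof of Theorem 3

Translate so that $y=0$, and let $m\to\infty$. All constants below depend only on $\Sigma$ and $k$.

**Step 1: the class.** Take independent $G_0,G_1$ from Lemma 1, and put $a=G_1+G_0$ and $b=G_1-G_0$. After a common rescaling,

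$$Ea'\Sigma a=Eb'\Sigma b=1,\qquad Ea'\Sigma b=r:=\frac{\kappa-1}{\kappa+1}=\frac1{\cosh\eta}.$$

For each $j$, the $j$th coordinates of $a$ and $b$ are jointly Gaussian and uncorrelated, hence independent.

For $l=1,\dots,k+1$, form $(a_l,b_l)\in\mathbb R^N\times\mathbb R^N$ by stacking $m$ copies of $(a,b)$. All copies are independent. Write $[u,f]=u'f/m$, $L=\log m$ and $\delta=m^{-1/4}$. Define

$$h_1=a_1,\qquad h_l=a_l-b_{l-1}\quad(2\le l\le k),\qquad h_{k+1}=La_{k+1}-b_k,$$

$$C_l=\big\{f\in[-L,L]^N:\ [h_1,f]\ge1-\delta,\ \ [h_s,f]\ge-\delta\ \text{for }2\le s\le l\big\}.$$

The class is $C=C_{k+1}$. If this set is empty, replace it by $\{0\}$. The next step shows that this event has vanishing probability.

**Step 2: a good feasible point.** Let $x_l=\cosh((k-l)\eta)/\cosh(k\eta)$ for $0\le l\le k$. Then $x_0=1$, $x_k=rx_{k-1}$, and $2x_l=r(x_{l-1}+x_{l+1})$ for $0<l<k$. Consequently,

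$$S:=\sum_{l=1}^k(x_{l-1}^2+x_l^2-2rx_{l-1}x_l)=1-rx_1=\tanh\eta\,\tanh(k\eta).$$

Consider

$$f^\circ=V\left\{\sum_{l=1}^k\frac{(x_{l-1}-rx_l)a_l+(x_l-rx_{l-1})b_l}{1-r^2}+\frac{x_k}{L}a_{k+1}\right\}.$$

Its profiles are independent Gaussian vectors with bounded covariance, so its largest absolute coordinate is $O_P(\sqrt{\log m})$. By Chebyshev's inequality, up to errors $O_P(m^{-1/2})$,

$$[a_l,f^\circ]=x_{l-1},\qquad [b_l,f^\circ]=x_l\quad(l\le k),\qquad [a_{k+1},f^\circ]=x_k/L.$$

Since $Lm^{-1/2}=o(\delta)$, we have $f^\circ\in C_{k+1}$ with probability tending to one. Evaluating $[Qf^\circ,f^\circ]$ gives

$$D_C/m\le S/(1-r^2)+o_P(1). \tag{D1}$$

**Step 3: each fit reveals at most one constraint.** Run the scheme in a modified experiment, in which request $l$ is answered by the fit $\tilde v_l$ over $C_l$. Set $\tilde v_l=0$ if $C_l$ is empty, and extend the scheme arbitrarily to inconsistent histories. Let $\mathcal F_l$ be generated by its random seed and the first $l$ pairs $(a_s,b_s)$. Request $l$ is $\mathcal F_{l-1}$-measurable, and $\tilde v_l$ is $\mathcal F_l$-measurable.

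If $f\in[-L,L]^N$ is independent of $(a_s,b_s)$, a variance calculation gives

$$E\big|[a_s,f]\big|+E\big|[b_s,f]\big|=O(Lm^{-1/2}). \tag{D2}$$

This applies to $\tilde v_l$ for $s>l$. We claim that, in addition,

$$E\big|[b_l,\tilde v_l]\big|=O(L^{3/2}m^{-1/2}). \tag{D3}$$

Condition on $\mathcal F_{l-1}$, which fixes the losses. For $\epsilon>0$, let $v^\epsilon$ minimize their sum plus $\epsilon|f|^2$ over $C_l$, again using zero if the set is empty. As $\epsilon\downarrow0$, $v^\epsilon$ converges to the minimum-norm minimizer $\tilde v_l$.

The constraints are affine and the objective is finite and convex. Hence Lagrange multipliers exist whenever $C_l\ne\emptyset$, and for some $\lambda\in\mathbb R^l$,

$$v^\epsilon_{ij}=\phi_{ij}\Big(\sum_{s\le l}\lambda_sh_{s,ij}\Big),\qquad \phi_{ij}(u)=\operatorname*{argmin}_{|t|\le L}\{\ell_{ij}(t)+\epsilon t^2-ut\}.$$

Each $\phi_{ij}$ is continuous and nondecreasing. We obtain $m\,|[b_l,v^\epsilon]|\le\sum_{j=1}^nZ_j$, where

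$$Z_j=\sup_{\lambda\in\mathbb R^l}\Big|\sum_{i=1}^m b_{l,ij}\,\phi_{ij}\Big(\sum_{s\le l}\lambda_sh_{s,ij}\Big)\Big|.$$

Fix $j$. The variable $Z_j$ involves $a_l$ only through $(a_{l,ij})_{i\le m}$. Condition on these entries as well. The variables $(b_{l,ij})_{i\le m}$ remain independent centered Gaussians of bounded variance.

Now write

$$\phi_{ij}(u)=-L+\int_{-L}^L\mathbb 1\{\phi_{ij}(u)>t\}\,dt.$$

For fixed $t$, each of the $m$ indicators is, as a function of $\lambda$, either constant or the indicator of an open half-space in $\mathbb R^l$. Together they take at most $(m+1)^l$ patterns. The expected maximum absolute value of $J$ centered Gaussians with variances at most $\sigma^2$ is at most $\sigma\sqrt{2\log(2J)}$. Integrating over $t$ therefore gives $EZ_j=O(L\sqrt{m\log m})$, uniformly in the losses and in $\epsilon$. Summing over $j$ and applying Fatou's lemma proves (D3).

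By (D2) and (D3), $[h_s,\tilde v_l]=o_P(\delta)$ for all $s>l$. With probability tending to one, every $\tilde v_l$ thus belongs to $C\subset C_l$, and is also the fit over $C$. On this event, induction on $l$ shows that the modified and actual runs coincide.

**Step 4: the output.** Let $\tilde f$ be the output of the modified run. It is $\mathcal F_k$-measurable. Put

$$w=\sum_{l=1}^k(x_{l-1}a_l-x_lb_l)=\sum_{l=1}^{k+1}x_{l-1}h_l-x_kLa_{k+1}.$$

Apply (D2) with $s=k+1$ to $\tilde f\,\mathbb 1\{\tilde f\in[-L,L]^N\}$. On the event $\tilde f\in C_{k+1}$, the constraints then give $[w,\tilde f]\ge1-o_P(1)$.

The law of large numbers gives $w'Vw/m\to S$. By the Cauchy–Schwarz inequality, $D(\tilde f)/m\ge1/S-o_P(1)$ on the same event. Comparing with (D1), a feasible output satisfies

$$D(\tilde f)\ge\left(\frac{1-r^2}{S^2}-o_P(1)\right)D_C=(K_k-o_P(1))D_C,$$

and $D(\tilde f)>0$. All the estimates are uniform over schemes, which proves the theorem. ∎

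## Appendix E. Proof of Theorem 4

Part 1 follows from $\kappa^{-1/2}Q\preceq W\preceq\kappa^{1/2}Q$.

For part 2, translate so that $y=0$. Apply Lemma 1 to $\Sigma^{-1}$, and round every coordinate to a sufficiently wide and fine finite grid. This gives finitely supported laws $P_0,P_1$ with equal marginals, whose means $\mu_s=E_{P_s}u'\Sigma^{-1}u$ satisfy $\mu_1>K\mu_0>0$. Choose $\theta\in(0,1/3)$ so that $(1-3\theta)\mu_1>K(1+\theta)\mu_0$.

Let $\Gamma\subset\mathbb R^n$ be the product of the marginal supports, and let $p>0$ be the smallest marginal atom. Define

$$C_0=\{f\in\Gamma^m:\|f\|^2\ge(1-3\theta)\mu_1m\},\qquad C=C_0\cup\{f^*\},\qquad f^*\sim P_0^{\otimes m}.$$

The set $C_0$ is nonempty by the definition of $\mu_1$.

Fix a per-sample loss, and write it as $\sum_i\ell_i(f_i)$. On the finite set $\Gamma^m$, the tie-breaking rule can be implemented by small separable perturbations. We may thus assume that the loss is injective.

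Let $R_i=\max_\Gamma\ell_i-\min_\Gamma\ell_i$. Let $I$ contain the $\lceil\theta m\rceil$ profiles with the largest $R_i$, and put $R_*=\min_{i\in I}R_i>0$. Construct a competitor $f$ by minimizing $\ell_i$ over $\Gamma$ for $i\in I$, and drawing the other profiles from $P_1$, independently of each other and of $f^*$.

By Hoeffding's inequality, each of the following events fails with probability at most $e^{-c_1m}$ for large $m$, where $c_1>0$ does not depend on the loss.

1. The competitor belongs to $C_0$. Indeed, at least $(1-2\theta)m$ of its profiles are drawn from $P_1$.
2. $\sum_{i\in I}\{\ell_i(f_i^*)-\ell_i(f_i)\}\ge p\theta mR_*/(2n)$. Each term is nonnegative. Some coordinate loss in profile $i$ has range at least $R_*/n$, and $f_i^*$ takes its worst value with probability at least $p$.
3. $\sum_{i\notin I}\{\ell_i(f_i^*)-\ell_i(f_i)\}>-p\theta mR_*/(2n)$. These terms are independent and bounded in absolute value by $R_*$. They have mean zero because the marginals agree.

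On all three events, a point of $C_0$ has smaller loss than $f^*$. The fits over $C$ and $C_0$ therefore differ with probability at most $3e^{-c_1m}$.

Now fix the seed of a scheme that uses at most $T$ fits, and run it on $C_0$. Its requests and output do not depend on $f^*$. The run on $C$ is identical except with probability $3Te^{-c_1m}$.

The law $P_0$ is not a point mass, since equal marginals would then force $P_1=P_0$. Hence the fixed output equals $f^*$ with exponentially small probability. Also $D_C\le\|f^*\|^2\le(1+\theta)\mu_0m$, except with exponentially small probability. Outside these events, a feasible output belongs to $C_0$ and has criterion greater than $KD_C$. Taking $T\le e^{cm}$ with $c$ small enough completes the proof. ∎

## Appendix F. Proofs of Theorem 5 and Proposition 1

Rescale so that $\sigma_\gamma^2=1$.

**Theorem 5, part 1.** The eigenvalues of $R$ lie in $[1/\nu,\nu]$, the range of its Toeplitz symbol. This gives the upper bounds. The vectors $\mathbf 1$ and $s=((-1)^j)_{j\le n}$ have the same value under every diagonal quadratic form. Summing geometric series gives

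$$\kappa\ge\frac{\mathbf 1'\Sigma\mathbf 1}{s'\Sigma s}=\frac{n^2\tau+n\nu+O(1)}{n/\nu+O(1)}.$$

**Part 2.** Part 1 gives $\rho\le\omega$, so Theorem 1 supplies the upper bound.

For the lower bound, choose $4k+5$ disjoint, nonadjacent interior intervals of length $h\ge2$ in one profile. Since $R^{-1}$ is tridiagonal, vectors on different intervals are orthogonal under both $Q$ and every diagonal form. On each interval, the alternating and constant vectors have equal diagonal forms. The ratio of their $Q$-forms is

$$\kappa^{(h)}=\frac{h(1+\omega^2)+2(h-1)\omega}{h(1+\omega^2)-2(h-1)\omega}.$$

Step 1 of Appendix B, applied to these intervals, proves (B1) with $\kappa^{(h)}$. The rest of that proof applies unchanged. As $n\to\infty$ we may let $h\to\infty$, and then $\kappa^{(h)}\to\nu^2$.

**Part 3.** Appendices A and B use the form of the weight matrices only through block diagonality and (3). They therefore hold for banded blocks with $\kappa_d$. This number exceeds one because $(\Sigma^{-1})_{1n}\ne0$.

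The matrix $\Sigma$ lies between two constant multiples of $\Sigma_0=I+\mathbf 1\mathbf 1'$. It suffices to estimate $\kappa_d$ for $\Sigma_0$.

For the lower bound, suppose that $W_0$ has bandwidth $d$ and that $\Sigma_0^{-1}\preceq W_0\preceq\Lambda\Sigma_0^{-1}$. Its Cholesky factor, defined by $W_0=U'U$, also has bandwidth $d$. Both the Euclidean operator norm of $U$ and $|U\mathbf 1|$ are at most $\sqrt\Lambda$.

Put $Z_\phi=\operatorname{diag}(e^{\mathrm ij\phi})$. Then $Z_\phi^*UZ_\phi$ is a matrix trigonometric polynomial of degree at most $d$, with constant operator norm. Bernstein's inequality bounds the derivative of a scalar trigonometric polynomial by its degree times its maximum modulus. Applying it to each matrix element between unit vectors shows that $Z_\phi^*UZ_\phi-U$ has operator norm at most $d|\phi|\sqrt\Lambda$.

For $\phi=2\pi/n$, the entries of $Z_\phi\mathbf 1$ sum to zero. Thus

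$$\sqrt n\le|UZ_\phi\mathbf 1|\le\sqrt\Lambda\,\big(1+2\pi d/\sqrt n\big),$$

and $\Lambda\ge(n^{-1/2}+2\pi d/n)^{-2}$.

For the upper bound, equal weights give $n+1$. To obtain the other bound, let $\Pi$ be the centering projector, and define

$$\mathcal E_s(u)=\sum_{j=1}^{n-s}(u_{j+s}-u_j)^2,\qquad u'\mathcal Lu=\sum_{s=1}^d\mathcal E_s(u).$$

Then $\mathcal L\preceq4d\,\Pi$. Put $q=\lceil n/d\rceil\le2n/d$. Every lag $s<n$ is a sum of $q$ lags equal to $\lfloor s/q\rfloor$ or $\lceil s/q\rceil$, each at most $d$. The Cauchy–Schwarz inequality gives $\mathcal E_s\le q^2(\mathcal E_{\lfloor s/q\rfloor}+\mathcal E_{\lceil s/q\rceil})$. Summing over $s$,

$$n|\Pi u|^2=\sum_{s<n}\mathcal E_s(u)\le2q^3\,u'\mathcal Lu.$$

For $W_0=I/n+\mathcal L/d$, all eigenvalues of $\Sigma_0W_0$ therefore lie in $[d^2/(16n^2),5]$. Their ratio is at most $80(n/d)^2$. ∎

**Proposition 1.** Let $\Lambda=1+n\tau$. The claim is immediate from the Gauss–Markov theorem if $2k>\Lambda$, since the iterates below are linear and unbiased. Assume that $2k\le\Lambda$.

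The eigenvalues of $Q$ are $1$ and $1/\Lambda$, and $V=(1+\Lambda)I-\Lambda Q$. Choose a regressor $x$ with $|x|=1$ and $x'Qx=\lambda:=1/(2k)$. Let $\beta^*$ denote its GLS estimator.

The first fit gives $\beta_1=x'y$. The stacked imputed intercepts are $(I-Q)(y-x\beta_l)$, so

$$\beta_{l+1}=\beta_l+x'Q(y-x\beta_l),\qquad \beta_k-\beta^*=(1-\lambda)^{k-1}(\beta_1-\beta^*).$$

The difference $\beta_1-\beta^*$ is uncorrelated with $\beta^*$. Moreover,

$$\frac{\operatorname{Var}\beta_1}{\operatorname{Var}\beta^*}=\lambda\,x'Vx=1+(1-\lambda)(\Lambda\lambda-1).$$

Since $(1-\lambda)^{2k-1}\ge1/e$, it follows that

$$\frac{\operatorname{Var}\beta_k}{\operatorname{Var}\beta^*}=1+(\Lambda\lambda-1)(1-\lambda)^{2k-1}\ge\frac{\Lambda}{2ek}.\qquad∎$$

## References

Bloomfield, P. and Watson, G.S. (1975) The inefficiency of least squares. *Biometrika*, **62**, 121–128.

Drori, Y. and Taylor, A. (2022) On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, **68**, 101590.

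Forsythe, G.E. and Straus, E.G. (1955) On best conditioned matrices. *Proceedings of the American Mathematical Society*, **6**, 340–345.

Giselsson, P. and Boyd, S. (2017) Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, **62**, 532–544.

Hajjem, A., Bellavance, F. and Larocque, D. (2014) Mixed-effects random forest for clustered data. *Journal of Statistical Computation and Simulation*, **84**, 1313–1328.

Han, Y., Guan, F., Lv, K., Bai, Y. and Yuan, J. (2026) An exchange law and the cost of unknown angles for Douglas-Rachford projection oracles. arXiv:2612.48343.

He, B. (1994) A new method for a class of linear variational inequalities. *Mathematical Programming*, **66**, 137–144.

Kiers, H.A.L. (1997) Weighted least squares fitting using ordinary least squares algorithms. *Psychometrika*, **62**, 251–266.

Knott, M. (1975) On the minimum efficiency of least squares. *Biometrika*, **62**, 129–132.

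Knyazev, A.V. and Lashuk, I. (2007) Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, **29**, 1267–1280.

Nemirovsky, A.S. (1992) Information-based complexity of linear operator equations. *Journal of Complexity*, **8**, 153–175.

Nemirovsky, A.S. and Yudin, D.B. (1983) *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY.

Park, J. and Ryu, E.K. (2022) Exact optimal accelerated complexity for fixed-point iterations, in *Proceedings of the 39th International Conference on Machine Learning*.

Sela, R.J. and Simonoff, J.S. (2012) RE-EM trees: A data mining approach for longitudinal and clustered data. *Machine Learning*, **86**, 169–207.

Shapiro, A. (1982) Optimally scaled matrices, necessary and sufficient conditions. *Numerische Mathematik*, **39**, 239–245.

Simchoni, G. and Rosset, S. (2023) Integrating random effects in deep neural networks. *Journal of Machine Learning Research*, **24**(156), 1–57.

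Solodov, M.V. and Tseng, P. (1996) Modified projection-type methods for monotone variational inequalities. *SIAM Journal on Control and Optimization*, **34**, 1814–1830.

Watson, G.S. (1955) Serial correlation in regression analysis. I. *Biometrika*, **42**, 327–341.

Woodworth, B. and Srebro, N. (2016) Tight complexity bounds for optimizing composite objectives, in *Advances in Neural Information Processing Systems 29*.

Xu, R., Huang, S., Song, Z., Gao, Y. and Wu, J. (2023) A deep mixed-effects modeling approach for real-time monitoring of metal additive manufacturing process. *IISE Transactions*, DOI: 10.1080/24725854.2023.2192252.

Zhan, W. and Datta, A. (2025) Neural networks for geospatial data. *Journal of the American Statistical Association*, **120**, 535–547.
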